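\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm,algorithmic}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\title{Nonconvex Training at Nearly the Label Cost of One Gradient\\ via ML-labeled Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
True labels are expensive, while labels produced by a machine learning (ML) model are cheap. Prediction-powered optimizers use ML labels to lower the gradient variance, which improves constants but not the rate. For a general smooth nonconvex loss, the standard dimension-free bound for finding an $\eps$-stationary point is of order $\eps^{-3}$ examples, whereas estimating one gradient takes $\eps^{-2}$.
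Suppose that gradients have norm at most $G$ and variance at most $\sigma^2$, and that the true distribution has Kullback--Leibler divergence at most $K$ from the ML-labeled one. We prove that
\[
(1+\sigma^2/\eps^2)\,\exp\!\big(O(\log^{2/3}(KG/\eps))\big)
\]
true-labeled examples suffice. The label space is arbitrary, and the bound involves no dimension, smoothness constant or initial gap. The dependence on $K$ is so weak that uniformly random data can replace the ML model. Hence every such problem whose examples have $\mathrm{poly}(1/\eps)$ bits has sample complexity at most $\eps^{-2-o(1)}$. The exponent $2$ is optimal, some dependence on $K$ is necessary, and the result extends to nonsmooth losses. The main tool is a new information inequality, which shows that $T$ adaptive statistical queries from a known randomized procedure can be answered with $(TK)^{o(1)}$ samples. These guarantees are statistical, and the method is not computationally efficient.
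\end{abstract}

\section{Introduction}

Most guarantees for stochastic optimization assume that every iteration receives fresh labeled data. When labels come from people, the number of labels is often the cost that matters. It is then natural to keep a small set of true labels, reuse it many times, and let an ML model label everything else.

We study how small this set can be. Examples $z=(x,y)\in\cZ$ come from an unknown distribution $P$, the loss $\ell(w;z)$ is known, and the objective is
\[
\min_{w\in\R^d}\cL(w),\qquad\text{where}\qquad \cL(w):=\E_{z\sim P}[\ell(w;z)].
\]
Since $\ell$ may be nonconvex, we seek an \emph{$\eps$-stationary point}, meaning $\|\nabla\cL(w)\|\le\eps$. Besides $n$ true-labeled examples from $P$, the learner has unlimited access to an ML-labeled distribution $Q$. The basic example is a pool of unlabeled inputs together with a model that outputs a distribution over labels. Sfyraki and Wang \citep{SW26} ask whether ML labels can accelerate optimization. We take up the quantitative form of their question: \emph{How many true labels does nonconvex training need?}

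The existing approach comes from prediction-powered inference \citep{PPI}. For an ML-labeler $f$, write $\cL^f(w):=\E[\ell(w;x,f(x))]$. With unlimited unlabeled data, the gradient estimator of \citep{Shoham,SW26} is
\begin{equation}\label{eq:pp}
h(w;x,y):=\nabla\ell(w;x,y)+\lambda\odot\big(\nabla\cL^f(w)-\nabla\ell(w;x,f(x))\big),
\end{equation}
where $\odot$ is the coordinatewise product. Both works tune $\lambda$ online to reduce the variance. The resulting methods use $O(\eps^{-4})$ true labels, as stochastic gradient descent does. Recursive variance reduction lowers this to $O(\eps^{-3})$ for smooth losses \citep{SPIDER,STORM}, and $\eps^{-3}$ is optimal for the number of \emph{gradient queries} under mean-squared smoothness \citep{ACDFSW}.

A query lower bound does not restrict a learner that knows the loss and reuses its labels. For convex losses, Foster et al.\ \citep{FSSSSW} show that $\tilde O(\eps^{-2})$ examples suffice. For nonconvex losses, Arora et al.\ \citep{ABGGMU} obtain the dimension-free term $n^{-1/3}$ and note the absence of a lower bound beyond the convex one, $n^{-1/2}$. Uniform convergence gives the exponent $2$, but at the price of a factor $d$ \citep{MBM} or of special structure in the loss \citep{FSS}.

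Our contributions are as follows. Theorem~\ref{thm:main} shows that nonconvex training needs only as many true labels as one gradient estimate, up to a factor $(KG/\eps)^{o(1)}$, where $K$ bounds $\KL(P\|Q)$. In the metric of \citep{SW26}, the rate for $\E\|\nabla\cL\|^2$ becomes $n^{-1+o(1)}$, compared with $n^{-1/2}$ there and $n^{-2/3}$ for recursive variance reduction. The variance saved by \eqref{eq:pp} is kept as well.

Because $K$ enters subpolynomially, labels may be whole documents or images, and the labeler may be very poor. We may even take $Q$ uniform and use no unlabeled data. This closes the gap between the exponents $2$ and $3$ for ordinary supervised learning with bounded gradients whenever an example has polynomially many bits (Corollary~\ref{cor:bits}). The same bound holds for nonsmooth losses (Theorem~\ref{thm:zo}), and Section~\ref{sec:lower} gives lower bounds.

The proof rests on a general result about data reuse. Against an unknown analyst, answering $T$ adaptive statistical queries on $B$-bit examples requires $\Omega(\min\{\sqrt T,\sqrt B\})$ samples \citep{HU,SU}. We show that $(TB)^{o(1)}$ samples suffice when the analyst's program is known, even if its random choices are hidden (Theorem~\ref{thm:answers}).

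\section{First-Order Stochastic Optimization with ML-labeled Data}\label{sec:fo}

\textbf{Notations.} The norm is Euclidean, logarithms are natural, and $[N]=\{1,\dots,N\}$. We write $q\varphi$ for the mean of a function $\varphi$ under a distribution $q$, and $\cL_q(w):=q\,\ell(w;\cdot)$. The map $\mathrm{clip}_R$ is the projection onto $[-R,R]$. Mutual information is $I(\cdot\,;\cdot)$. The letter $C_0$ denotes a universal constant that may change between statements.

\subsection{Our Methods}

The training loop consults the true labels only through yes/no questions. Let $P$ be a distribution on a space $\Omega$. A \emph{question} is a pair $(B,c)$ with $B\subseteq\Omega$ measurable and $c\in\R$. A bit $a$ is an \emph{$\alpha$-valid} answer if
\[
a=0\ \text{ and }\ P(B)\le c+\alpha,\qquad\text{or}\qquad a=1\ \text{ and }\ P(B)\ge c-\alpha .
\]
Every question has at least one valid answer.

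An \emph{analyst of length $T$} consists of a coin $\rho$ and a rule that maps $\rho$ and any bits $a_1,\dots,a_{i-1}$ to the $i$th question, for $i\le T$. The coin takes finitely many values and is independent of the data. A \emph{mechanism} holds i.i.d.\ samples from $P$ and answers each question using only these samples and the questions asked so far. It may be designed with knowledge of the rule and the law of $\rho$, but it does not see $\rho$.

\begin{algorithm}[h]
\caption{Training on reweighted ML-labeled data}\label{alg:train}
\begin{algorithmic}[1]
\REQUIRE ML-labeled distribution $q_1=Q$, gradient estimator $h$, and parameters $\eps,m,R,H,\gamma$.
\FOR{$t=1,\dots,H$}
\STATE By any fixed rule, find $w_t$ with $\|\nabla\cL_{q_t}(w_t)\|\le\eps/200$.
\STATE Draw $\zeta_t$ uniformly from $\{-1,1\}^d$.
\STATE Let $B_t:=\{(z_1,\dots,z_m)\in\cZ^m:\ \sum_i\langle\zeta_t,h(w_t;z_i)\rangle>0\}$.
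\STATE Ask the question $(B_t,1/2)$ about $P^m$, and receive a bit $a_t$.
\STATE Set $\varphi_t(z):=(2a_t-1)\,\mathrm{clip}_R\langle\zeta_t,\nabla\ell(w_t;z)\rangle$ and $q_{t+1}\propto e^{\gamma\varphi_t}q_t$.
\ENDFOR
\RETURN $w_1,\dots,w_H$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:train} trains on ML-labeled data, asks for the sign of one random directional derivative of the true objective, and reweights the ML-labeled data. It is an analyst of length $H$ on $\Omega=\cZ^m$, with coin $(\zeta_1,\dots,\zeta_H)$. Our full method answers its questions with the mechanism of Theorem~\ref{thm:answers}, repeats the run a few times, and selects an iterate on held-out labels.

\medskip\noindent
\textbf{Algorithm Design Principle.} The loop asks $H=\mathrm{poly}(KG/\eps)$ questions. A fresh batch for each would be far too expensive, and a reused batch can overfit, since later questions depend on earlier answers.

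We therefore use the true labels to build a distribution $\pi$ over \emph{synthetic datasets}. Algorithm~\ref{alg:filter} lets these datasets vote on each question and then asks only whether the vote was wrong. This turns an analyst $\cA$ into a new analyst $\cA^\pi$.

\begin{algorithm}[h]
\caption{The filtered analyst $\cA^\pi$}\label{alg:filter}
\begin{algorithmic}[1]
\REQUIRE Analyst $\cA$, tolerance $\alpha$, and a finitely supported distribution $\pi$ on datasets $v\in\Omega^s$, all initially alive.
\FOR{each question $(B,c)$ of $\cA$}
\STATE A dataset votes $1$ if the fraction of its points in $B$ exceeds $c$, and votes $0$ otherwise.
\STATE Let $p$ be the $\pi$-weighted majority vote of the live datasets, with ties going to $0$.
\STATE If $p=0$, ask $(B,\,c+2\alpha/3)$. If $p=1$, ask $(\Omega\setminus B,\,1-c+2\alpha/3)$. Receive a bit $e$.
\STATE If $e=0$, pass $p$ to $\cA$. If $e=1$, pass $1-p$ to $\cA$ and discard the datasets that voted $p$.
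\ENDFOR
\end{algorithmic}
\end{algorithm}

Each answer $e=1$ removes at least half of the live weight. If $\cA$ receives fewer than $D$ ones, it has only $e^{O(D\log T)}$ transcripts for each value of its coin. We construct $\pi$ so that, along every valid transcript, $\cA^\pi$ receives far fewer than $D$ ones. After several rounds of filtering we reach an analyst that never receives a one. Its questions can all be answered by $0$, without further data.

\subsection{Theoretical analysis}

All functions are assumed measurable. The learner knows $\ell$, $h$, $Q$ and the constants below.

\begin{assumption}[Nonnegative loss]\label{A1}
We have $\ell\ge0$, and $\ell(0;\cdot)$ is integrable under $P$ and $Q$.
\end{assumption}
\begin{assumption}[Bounded gradient]\label{A2}
Each $\ell(\cdot\,;z)$ is differentiable, with $\|\nabla\ell(w;z)\|\le G$.
\end{assumption}
\begin{assumption}[Finite variance]\label{A3}
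For all $w$, $\E_P[h(w;z)]=\nabla\cL(w)$ and $\E_P\|h(w;z)-\nabla\cL(w)\|^2\le\sigma^2$, where $\sigma\le G$.
\end{assumption}
\begin{assumption}[Finite divergence]\label{A4}
We have $\KL(P\|Q)\le K$, where $K\ge2$.
\end{assumption}

Assumption~\ref{A3} always holds with $h=\nabla\ell$ and $\sigma=G$. The estimator \eqref{eq:pp}, with any fixed $\lambda$, may give a smaller $\sigma$. We do not assume that gradients are Lipschitz.

\begin{theorem}\label{thm:main}
Let $0<\eps\le G$ and $0<\delta\le1/2$. Under Assumptions~\ref{A1}--\ref{A4}, there is a learner that uses at most
\begin{equation}\label{eq:main}
\Big(1+\frac{\sigma^2}{\eps^2}\Big)\exp\Big(C_0\log^{2/3}\frac{KG}{\eps}\Big)\log\frac2\delta
\end{equation}
i.i.d.\ examples from $P$ and, with probability at least $1-\delta$, returns $\hat w$ with $\|\nabla\cL(\hat w)\|\le\eps$.
\end{theorem}

The output is one of the points computed in Step~2 of Algorithm~\ref{alg:train}. It is thus whatever the user's own solver produces on some reweighting of the ML-labeled data.

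\begin{corollary}\label{cor:bits}
Under Assumptions~\ref{A1}--\ref{A3}, Theorem~\ref{thm:main} applies in the following settings.
\begin{itemize}
\item[(a)] \emph{A pool and a labeler.} Let $P$ be uniform on $\{(x_i,y_i)\}_{i=1}^N$, where the $x_i$ are known and distinct, and a sample reveals $y_i$ for a random $i$. If the labeler gives label $y$ probability $q(y\mid x)$, then $K\ge2$ can be any upper bound on its cross-entropy $\frac1N\sum_i\log\frac1{q(y_i\mid x_i)}$.
\item[(b)] \emph{No labeler and no unlabeled data.} If $\cZ\subseteq\{0,1\}^B$ with $B\ge2$, then $K=B$ works for every $P$.
\end{itemize}
In both cases, if $G$ is fixed and $K\le\mathrm{poly}(1/\eps)$, then $\eps^{-2-o(1)}$ true-labeled examples give $\E\|\nabla\cL(\hat w)\|^2\le2\eps^2$.
\end{corollary}

Part (b) also covers real-valued examples in $[-1,1]^p$ when $\nabla\ell$ is $\Lambda$-Lipschitz in $z$. Rounding each example to $O(p\log(2+p\Lambda/\eps))$ bits changes every gradient by at most $\eps$.

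Theorem~\ref{thm:main} follows from the next two results, which do not involve optimization.

\begin{theorem}\label{thm:answers}
Let $Q$ be a distribution on $\Omega$ and let $K,T\ge2$. For every analyst of length $T$ there is a mechanism with at most $\exp(C_0\log^{2/3}(TK))$ samples such that, whenever $\KL(P\|Q)\le K$, all its answers are $1/4$-valid with probability at least $9/10$.
\end{theorem}

\begin{theorem}\label{thm:cover}
Let $Q$ be a distribution on $\Omega$, let $K\ge1$, and let $\rho$ be a finite-valued random variable. For each value of $\rho$, let $U_{\rho,1},\dots,U_{\rho,N}$ be real functions on $\Omega$ with finite range, where $N\ge3$. Fix integers $r\ge1$ and $M\ge2$, and put $n=\lceil K^{1/r}\rceil M^{r+1}$. There is a map from samples $S\in\Omega^n$ to finitely supported distributions $\pi_S$ on $\Omega$ such that, whenever $\KL(P\|Q)\le K$,
\begin{equation}\label{eq:cover}
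\E\ \max_{a\in[N]}\Big\{PU_{\rho,a}-\log\big(\pi_S\,e^{U_{\rho,a}}\big)\Big\}\ \le\ \frac{2r}{M}\log N,
\end{equation}
where $S\sim P^n$ is independent of $\rho$.
\end{theorem}

Theorem~\ref{thm:cover} is the new information inequality. To interpret it, consider $N$ sets, and let each $U$ be $0$ on one set and very negative outside it. Then \eqref{eq:cover} says, roughly, that $\pi_S$ gives mass $N^{-O(r/M)}$ to \emph{every} one of these sets whose probability is close to one. The sample size does not grow with $N$. The empirical distribution cannot achieve this, because for large $N$ some of these sets may miss the entire sample. The synthetic distribution has to contain points that were never observed.

The same tools apply to arbitrary statistical queries, including the Bayesian model of Elder \citep{Elder}.

\begin{corollary}\label{cor:sq}
Let $\Omega=\{0,1\}^B$, $B,T\ge2$ and $0<\alpha\le1/2$. With $\alpha^{-2}\exp(C_0\log^{2/3}(TB/\alpha))$ samples, one can estimate the probabilities of $T$ adaptively chosen subsets of $\Omega$, all within $\alpha$ with probability at least $9/10$, in either of the following models.
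\begin{itemize}
\item[(a)] The analyst's randomized strategy is known, and $P$ is arbitrary.
\item[(b)] $P$ is drawn from a known prior, and the analyst's strategy is arbitrary but independent of that draw.
\end{itemize}
\end{corollary}

The proofs for this section are in Appendix~\ref{app:fo}.

\section{Zeroth-Order Stochastic Optimization with ML-labeled Data}\label{sec:zo}

\subsection{Our Methods}

Now suppose that each $\ell(\cdot\,;z)$ is only $G$-Lipschitz. For $\mu>0$, let $\ell_\mu(w;z)$ be the average of $\ell(\cdot\,;z)$ over the ball of radius $\mu$ around $w$. Its gradient is an average of function-value differences \citep{FKM}:
\[
\nabla\ell_\mu(w;z)=\frac d\mu\,\E_u\big[(\ell(w+\mu u;z)-\ell(w;z))\,u\big],\qquad u\text{ uniform on the unit sphere}.
\]
We run the method of Section~\ref{sec:fo} on $\ell_\mu$. Averaging over $u$ uses no additional labels, and we treat this average as exact.

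\subsection{Theoretical analysis}

The Goldstein subdifferential $\partial_\mu\cL(w)$ is the convex hull of the Clarke subdifferentials of $\cL$ at points within distance $\mu$ of $w$.

\begin{theorem}\label{thm:zo}
Suppose Assumptions~\ref{A1} and~\ref{A4} hold and each $\ell(\cdot\,;z)$ is $G$-Lipschitz. Let $\mu>0$, and let $\eps,\delta$ be as in Theorem~\ref{thm:main}. Then the number of examples in \eqref{eq:main}, with $\sigma=G$, suffices to find $\hat w$ with $\mathrm{dist}(0,\partial_\mu\cL(\hat w))\le\eps$ with probability at least $1-\delta$.
\end{theorem}

The label cost depends on neither $d$ nor $\mu$. In comparison, the optimal first-order method uses $O(\mu^{-1}\eps^{-3})$ fresh examples \citep{CMO}, and the optimal number of function evaluations is $\Theta(d\mu^{-1}\eps^{-3})$ \citep{KS,XY}. The proof is in Appendix~\ref{app:rest}.

\section{Lower Bounds}\label{sec:lower}

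The exponent $2$ cannot be lowered, and $K$ cannot be removed from \eqref{eq:main}. The first fact is standard.

\begin{proposition}\label{prop:lower}
Let $0<\eps\le1/4$. Consider learners that find an $\eps$-stationary point with probability at least $3/4$ for every $P$ satisfying Assumptions~\ref{A1}--\ref{A4}.
\begin{itemize}
\item[(a)] There is a problem with $G=K=2$ and $\sigma=1$ on which they need $n\ge1/(32\eps^2)$.
\item[(b)] For each $d\ge2$, there is a problem with $G=\sigma=1$ and $K=d\log3$ on which they need $n\ge(\log d)/(8\eps)$.
\end{itemize}
\end{proposition}

\section{Discussion and Future Directions}

When $K$ is polynomially bounded, nonconvexity costs only a subpolynomial factor in true labels. The accuracy of the ML-labeler matters through the variance $\sigma^2$, as in \citep{SW26}, but it has almost no effect on the attainable exponent.

The result has two limitations. First, the subpolynomial factor is large at practical accuracies. The true dependence on $K$ lies between $\log K$ and $\exp(O(\log^{2/3}K))$, and we do not know whether it is polylogarithmic. Second, the map in Theorem~\ref{thm:cover} solves a convex game of enormous size. Under public-key assumptions, efficient mechanisms cannot answer more than about $n^2$ adaptive queries even if the analyst has no private knowledge of $P$ \citep{NST}. A generic efficient version of Theorem~\ref{thm:answers} is therefore unlikely. It would be interesting to find classes of losses for which the label cost in Corollary~\ref{cor:bits}(b) is attainable in polynomial time.

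\appendix

\section{More Related Works}

\paragraph{Proxies and oracle bounds.} Woodworth et al.\ \citep{WMB} save true-gradient queries by using a proxy loss with a similar Hessian. We need no such similarity. The lower bounds of \citep{ACDFSW}, and the recent ones for individually smooth sums \citep{PTJ} and zeroth-order methods \citep{XY}, count local queries to an unknown function. They are consistent with our bounds, which count examples for a known loss.

\paragraph{Adaptive data analysis.} Following \citep{DFHPRR}, Bassily et al.\ \citep{BNSSSU} answer $T$ queries on $B$-bit examples with $\tilde O(\min\{\sqrt T/\alpha^2,\sqrt B\log T/\alpha^3\})$ samples, for any analyst. The attacks of \citep{HU,SU} use an analyst that shares secrets with the distribution. Elder \citep{Elder} and Nissim et al.\ \citep{NST} remove that advantage, and prove limitations for natural mechanisms and for efficient mechanisms, respectively. For constant $\alpha$ and $B=\mathrm{poly}(n)$, Corollary~\ref{cor:sq} answers $\exp(\Omega(\log^{3/2}n))$ queries. We know of no earlier general bound in these models that is subpolynomial in both $T$ and $B$.

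\paragraph{Sources of the techniques.} Algorithm~\ref{alg:train} runs multiplicative weights on a synthetic distribution, as in \citep{HR,Feldman}. Algorithm~\ref{alg:filter} is the halving algorithm \citep{Littlestone} over synthetic datasets, as in the median mechanism \citep{RR}. The proof of Theorem~\ref{thm:cover} uses the Barron--Cover bound \citep{BC}, the chain-rule argument behind the pinning lemma \citep{Montanari,RT}, and conditionally independent copies as in \citep{ZY,Matus,DFZ}. Theorem~\ref{thm:cover} itself and its recursive use in Theorem~\ref{thm:answers} are, to our knowledge, new.

\section{Proofs of the Theoretical Results in Section~\ref{sec:fo}}\label{app:fo}

\subsection{Proof of Theorem~\ref{thm:cover}}

\paragraph{Reduction to a Bayesian statement.}
The functions $U_{\rho,a}$ generate a finite partition of $\Omega$. Replacing each sample by its cell does not increase the divergence, and a distribution on cells can be realized on one representative of each cell. We may therefore assume that $\Omega$ is finite.

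The maps $S\mapsto\pi_S$ then form a compact convex set, on which the left side of \eqref{eq:cover} is continuous. By compactness, it suffices to satisfy \eqref{eq:cover} for an arbitrary finite collection of admissible $P$. Consider the game in which an adversary chooses one such $P$ and a selector $a(\rho,S)\in[N]$. The adversary has finitely many pure strategies, and the payoff is convex and continuous in the learner's map. By the minimax theorem, it suffices to respond to each mixed strategy.

Fix a mixed strategy. Now $P$ is random, $S$ is i.i.d.\ given $P$, and $\xi:=(\rho,a(\rho,S))$ is a random index. For the analysis only, let $S'$ consist of $M^r$ \emph{fresh} samples from $P$, independent of $(S,\xi)$ given $P$. Put $k:=\log N\ge1$. Since $\rho$ is independent of $(P,S,S')$,
\begin{equation}\label{eq:budget}
I(\xi;P,S,S')\le k .
\end{equation}
For a finite-valued random variable $A$, define
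\[
\cV(A):=\min_\pi\ \E\big[PU_\xi-\log\big(\pi_A\,e^{U_\xi}\big)\big],
\]
where the minimum is over maps from values of $A$ to distributions on $\Omega$. We must show that $\cV(S)\le2rk/M$.

\begin{lemma}[Adapted from \citep{BC}]\label{lem:value}
For finite-valued $A,A'$, we have $\cV(A,A')\le\cV(A)\le\cV(A,A')+I(\xi;A'\mid A)$.
\end{lemma}
\begin{proof}
The first inequality is immediate. For the second, let $\pi_{A,A'}$ attain $\cV(A,A')$, and put $\bar\pi_A:=\sum_{a'}\Pr(a'\mid A)\,\pi_{A,a'}$. By Jensen's inequality,
\[
\log\big(\bar\pi_Ae^{U_\xi}\big)\ \ge\ \sum_{a'}\Pr(a'\mid A,\xi)\Big[\log\big(\pi_{A,a'}e^{U_\xi}\big)-\log\frac{\Pr(a'\mid A,\xi)}{\Pr(a'\mid A)}\Big].
\]
Taking expectations gives the claim.
\end{proof}

\begin{lemma}\label{lem:copies}
Suppose that, given $(A,A')$, the variables $\xi_1,\dots,\xi_p$ are independent, each with the conditional law of $\xi$. Then $I(\xi_1,\dots,\xi_p;A'\mid A)\le p\,I(\xi;A'\mid A)$.
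\end{lemma}
\begin{proof}
The joint entropy of the copies given $A$ is at most $p$ times that of $\xi$ given $A$. Their joint entropy given $(A,A')$ is exactly $p$ times that of $\xi$ given $(A,A')$.
\end{proof}

One fresh sample already makes $\cV$ nonpositive. We regard it as advice, and show that conditioning on more of $S$ lets us compress the advice repeatedly until none is left. Say that $W$ is \emph{generated from} $A$ if it is a finite-valued function of $A$ and of auxiliary randomness independent of $(P,S,S',\xi)$. Put $b:=\lceil K^{1/r}\rceil$.

\begin{lemma}\label{lem:compress}
For each $i=0,\dots,r$ there are a prefix $C$ of $S$, of deterministic length at most $bM(M^i-1)$, and a variable $W$ generated from $C$ and the first $M^i$ fresh samples, such that
\begin{equation}\label{eq:inv}
I(W;P\mid C)\le b^{r-i}k\qquad\text{and}\qquad \cV(C,W)\le 2ik/M .
\end{equation}
For $i=r$, the variable $W$ can be taken constant.
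\end{lemma}

\begin{proof}
For $i=0$, let $C$ be empty and let $W$ be the first fresh sample. Then $I(W;P)\le\E\,\KL(P\|Q)\le K\le b^rk$. Taking $\pi_W$ to be the point mass at $W$ gives $\cV(W)\le\E[PU_\xi-U_\xi(W)]=0$.

Suppose $(C,W)$ satisfies the claim for some $i<r$, and put $p:=b^{r-i-1}$. Split the first $M^{i+1}$ fresh samples into blocks $F_0,\dots,F_{M-1}$ of size $M^i$. Thus $W$ is generated from $(C,F_0)$.

\emph{Step 1: make $W$ nearly independent of the other fresh blocks.}
Let $Y_1,\dots,Y_{bM}$ be the consecutive blocks of $S$ after $C$, each of size $(M-1)M^i$. Together with $C$ they contain at most $bM(M^{i+1}-1)\le n$ samples. Given $(P,C)$, they are independent of $W$. Therefore
\[
\sum_{t=1}^{bM}I(W;Y_t\mid C,Y_1,\dots,Y_{t-1})\le I(W;P\mid C)\le bpk .
\]
Choose $t$ whose term is at most $pk/M$, and set $C':=(C,Y_1,\dots,Y_{t-1})$. The triples $(W,C',Y_t)$ and $(W,C',(F_1,\dots,F_{M-1}))$ have the same law. Hence
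\begin{equation}\label{eq:s1}
I(W;F_1,\dots,F_{M-1}\mid C')\le pk/M .
\end{equation}

\emph{Step 2: given some fresh blocks, $W$ says little about $\xi$.}
By the chain rule and \eqref{eq:budget},
\[
\sum_{u=0}^{M-1}I(\xi;F_u\mid C',F_0,\dots,F_{u-1})\le k .
\]
Permuting the fresh blocks does not change their joint law with $(\xi,C')$. So for some $u\le M-1$, the possibly empty tuple $Z:=(F_1,\dots,F_u)$ satisfies $I(\xi;F_0\mid C',Z)\le k/M$. Since $W$ is generated from $(C,F_0)$, data processing gives
\begin{equation}\label{eq:s2}
I(\xi;W\mid C',Z)\le k/M .
\end{equation}

\emph{Step 3: replace $W$ by a few copies of $\xi$.}
Using new auxiliary randomness, draw $\xi_1,\dots,\xi_p$ independently from the conditional law of $\xi$ given $(C',Z,W)$. By Lemma~\ref{lem:copies}, \eqref{eq:s1} and \eqref{eq:s2},
\[
I(W;\xi_1,\dots,\xi_p\mid C')\le I(W;Z\mid C')+p\,I(W;\xi\mid C',Z)\le 2pk/M .
\]
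By the chain rule there is $j\in\{0,\dots,p-1\}$ such that $W':=(\xi_1,\dots,\xi_j)$ satisfies $I(W;\xi_{j+1}\mid C',W')\le2k/M$. Given $(C',Z,W)$, the original $\xi$ is one more independent copy. Thus $(C',W,W',\xi_{j+1})$ and $(C',W,W',\xi)$ have the same law, and $I(W;\xi\mid C',W')\le2k/M$. Lemma~\ref{lem:value} now gives
\[
\cV(C',W')\le\cV(C',W',W)+2k/M\le\cV(C,W)+2k/M\le 2(i+1)k/M .
\]

The variable $W'$ is generated from $C'$ and the first $M^{i+1}$ fresh samples. It is independent of $P$ given $(C',Z,W)$. By Lemma~\ref{lem:copies},
\[
I(W';P\mid C')\le I(W';Z,W\mid C')\le j\,I(\xi;Z,W\mid C')\le jk\le b^{r-i-1}k .
\]
The third inequality uses \eqref{eq:budget} and the fact that $(C',Z,W)$ is generated from $(S,S')$. This proves \eqref{eq:inv} for $i+1$. When $i+1=r$ we have $p=1$, so $j=0$ and $W'$ is the empty tuple.
\end{proof}

Taking $i=r$ gives $\cV(S)\le\cV(C)\le2rk/M$, which proves Theorem~\ref{thm:cover}. \qed

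\subsection{Proof of Theorem~\ref{thm:answers}}

Fix $P$ and a value of the coin $\rho$. A string of at most $T$ answers is \emph{$\alpha$-valid for $\cA$} if each bit is $\alpha$-valid for the question determined by the preceding bits. Call $(\cA,\rho)$ \emph{$(\alpha,D)$-quiet} if every such string has fewer than $D$ ones. Note that $\cA^\pi$ is an analyst of length $T$ with the same coin as $\cA$.

\begin{lemma}\label{lem:filter}
If the answers to $\cA^\pi$ are $\alpha/3$-valid, then the bits passed to $\cA$ are $\alpha$-valid. Moreover, at a step with $e=1$, a dataset drawn from $P^s$ votes against the passed bit with probability at most $\exp(-2s\alpha^2/9)$.
\end{lemma}
\begin{proof}
There are four cases, and in each the validity of $e$ gives the stated bound:
\[
\begin{array}{cc|c|l}
p&e&\text{bit passed}&\text{bound}\\\hline
0&0&0&P(B)\le c+\alpha\\
1&0&1&P(B)\ge c-\alpha\\
0&1&1&P(B)\ge c+\alpha/3\\
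1&1&0&P(B)\le c-\alpha/3
\end{array}
\]
The passed bit is $\alpha$-valid in every row. Hoeffding's inequality, applied in the last two rows, gives the second claim.
\end{proof}

\begin{lemma}\label{lem:quiet}
Fix an analyst $\cA$ of length $T$, a tolerance $\alpha>0$, and integers $D,r\ge1$ and $\nu,M\ge2$. Let $s:=\lceil5\alpha^{-2}\log(30T)\rceil$. From $s\lceil(sK)^{1/r}\rceil M^{r+1}$ samples one can construct $\pi$ on $\Omega^s$ such that, whenever $\KL(P\|Q)\le K$,
\[
\Pr\big[(\cA,\rho)\text{ is $(\alpha,\nu D)$-quiet but }(\cA^\pi,\rho)\text{ is not $(\alpha/3,D)$-quiet}\big]\le\frac{12\,r\nu\log(T+1)}{M}.
\]
\end{lemma}
\begin{proof}
Fix a value of $\rho$ and sets $O,E\subseteq[T]$ with $|O|<\nu D$ and $|E|=D$. Feed $\cA$ the string whose ones are at the positions in $O$. Let $A_{\rho,O,E}\subseteq\Omega^s$ be the set of datasets whose vote agrees with this string at every position in $E$. Define a function that equals $0$ on $A_{\rho,O,E}$ and $-3D$ elsewhere. These functions do not depend on $P$.

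For each $\rho$ there are at most $(T+1)^{\nu D-1}T^D$ such functions. Pad the family with copies of the zero function, at least one, to reach size $N:=(T+1)^{2\nu D}$. Apply Theorem~\ref{thm:cover} on $\Omega^s$, using $\KL(P^s\|Q^s)\le sK$. It yields $\pi$ for which
\[
\Delta:=\max_U\big\{P^sU-\log(\pi e^U)\big\}\ge0,\qquad \E\,\Delta\le\frac{4r\nu D\log(T+1)}M ,
\]
where the maximum is over the family belonging to $\rho$. By Markov's inequality, it suffices to show that the event in the lemma implies $\Delta\ge D/3$.

On that event, some $\alpha/3$-valid string for $\cA^\pi$ has exactly $D$ ones. Let $E$ be their positions. By Lemma~\ref{lem:filter}, the string passed to $\cA$ is $\alpha$-valid, so its set $O$ of ones has size less than $\nu D$. The datasets alive at the end of this run are exactly those in $A:=A_{\rho,O,E}$. Each step in $E$ removes at least half of the live weight, so $\pi(A)\le2^{-D}$. On the other hand, Lemma~\ref{lem:filter} and a union bound give
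\[
P^s(\Omega^s\setminus A)\le Te^{-2s\alpha^2/9}\le1/30 .
\]
The function associated with $A$ therefore shows that
\[
\Delta\ge-\frac D{10}-\log\big(2^{-D}+e^{-3D}\big)\ge-\frac D{10}-D\log\Big(\frac12+e^{-3}\Big)\ge\frac D3 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:answers}]
Put $\kappa:=\log(TK)>1$ and
\[
r:=\lceil\kappa^{1/3}\rceil,\qquad J:=\lceil\kappa^{2/3}\rceil,\qquad \nu:=\lceil\exp(\kappa^{1/3})\rceil,\qquad M:=\lceil120\,rJ\nu\log(T+1)\rceil .
\]
Let $\alpha_j:=3^{-j}/4$ and $D_j:=\nu^{J-j}$. Let $\cA_0$ be the given analyst. Since $D_0\ge TK>T$, the pair $(\cA_0,\rho)$ is always $(\alpha_0,D_0)$-quiet.

For $j=0,\dots,J-1$, apply Lemma~\ref{lem:quiet} to $\cA_j$, with $\alpha=\alpha_j$, $D=D_{j+1}$ and a new block of samples. Call the resulting distribution $\pi_j$, and set $\cA_{j+1}:=\cA_j^{\pi_j}$. Conditionally on the earlier blocks, $\cA_j$ is a fixed analyst and $\rho$ has its original law, so the lemma applies. Each level fails with probability at most $1/(10J)$. Thus $(\cA_J,\rho)$ is $(\alpha_J,1)$-quiet with probability at least $9/10$.

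On this event no valid string for $\cA_J$ contains a one. Every question has a valid answer, so by induction the all-zero string is valid. The mechanism passes each question of $\cA_0$ up through the $J$ filters, answers $0$ at the top, and returns the bit that comes back down. It uses only $\pi_0,\dots,\pi_{J-1}$ and the questions asked so far. Applying Lemma~\ref{lem:filter} $J$ times shows that its answers are $1/4$-valid.

Finally, we count samples. At every level, $s=O(9^J\kappa)$ and $(sK)^{1/r}\le s\exp(\kappa^{2/3})$. Also $\log M=O(\kappa^{1/3})$, so $M^{r+1}=\exp(O(\kappa^{2/3}))$. The total over the $J$ levels is $\exp(O(\kappa^{2/3}))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We run Algorithm~\ref{alg:train} with
\[
m:=1+\lceil(800\sigma/\eps)^2\rceil,\qquad R:=100G^2/\eps,\qquad H:=\lceil200KR^2/\eps^2\rceil,\qquad\gamma:=\sqrt{2K/H}\,/R .
\]
Step~2 is always possible. Indeed, $q_t$ has a bounded density with respect to $Q$, so $\cL_{q_t}$ is finite and nonnegative. By dominated convergence it is differentiable, with gradient $q_t\nabla\ell(w;\cdot)$. The coercive function $\cL_{q_t}(w)+\frac{\eps}{200}\sqrt{1+\|w\|^2}$ has a minimizer, and any minimizer qualifies as $w_t$.

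The questions are answered by the mechanism of Theorem~\ref{thm:answers} on $\cZ^m$, with reference $Q^m$ and divergence bound $mK$.

\begin{lemma}\label{lem:run}
With probability at least $7/10$, we have $\min_{t\le H}\|\nabla\cL(w_t)\|\le\eps/2$.
\end{lemma}
\begin{proof}
Write $v_t:=\nabla\cL(w_t)$ and $g_t:=\nabla\ell(w_t;\cdot)$. Since $|\varphi_t|\le R$, Hoeffding's lemma gives
\[
\KL(P\|q_{t+1})-\KL(P\|q_t)=-\gamma P\varphi_t+\log\big(q_te^{\gamma\varphi_t}\big)\le-\gamma(P\varphi_t-q_t\varphi_t)+\gamma^2R^2/2 .
\]
Summing over $t$, we obtain on every run
\begin{equation}\label{eq:mw}
\frac1H\sum_{t=1}^H(P\varphi_t-q_t\varphi_t)\le\frac K{\gamma H}+\frac{\gamma R^2}2=R\sqrt{2K/H}\le\frac\eps{10}.
\end{equation}

Let $\sigma_t^2$ be the variance of $\langle\zeta_t,h(w_t;z)\rangle$ under $z\sim P$. Suppose that $a_t$ is $1/4$-valid and that $(2a_t-1)\langle\zeta_t,v_t\rangle<0$. Then, with probability at least $1/4$ under $P^m$, the batch mean of $\langle\zeta_t,h(w_t;z)\rangle$ deviates from its expectation by at least $|\langle\zeta_t,v_t\rangle|$. Chebyshev's inequality gives $|\langle\zeta_t,v_t\rangle|\le2\sigma_t/\sqrt m$. Thus every valid answer satisfies
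\[
(2a_t-1)\langle\zeta_t,v_t\rangle\ge|\langle\zeta_t,v_t\rangle|-4\sigma_t/\sqrt m .
\]
Accounting for the clipping, a valid answer gives
\begin{equation}\label{eq:gain}
P\varphi_t-q_t\varphi_t\ge|\langle\zeta_t,v_t\rangle|-\eta_t,
\end{equation}
where
\[
\eta_t:=\frac{4\sigma_t}{\sqrt m}+|\langle\zeta_t,\nabla\cL_{q_t}(w_t)\rangle|+(P+q_t)\big[(|\langle\zeta_t,g_t\rangle|-R)_+\big]\ge0 .
\]

The mechanism sees only the questions asked so far. Hence $(w_t,q_t)$ is determined by the samples and $\zeta_1,\dots,\zeta_{t-1}$, and $\zeta_t$ is independent of these. Using $\E[\zeta_t\zeta_t^\top]=\mathrm{Id}$ and $(|y|-R)_+\le y^2/(4R)$, we get
\[
\E\,\eta_t\le\frac{4\sigma}{\sqrt m}+\frac\eps{200}+\frac{G^2}{2R}\le\frac{3\eps}{200}.
\]
By Markov's inequality, $\frac1H\sum_t\eta_t\le3\eps/20$ with probability at least $9/10$.

Next, let $X_t:=|\langle\zeta_t,v_t\rangle|/\|v_t\|$, with $X_t:=1$ if $v_t=0$. Given the past, $\E X_t^2=1$ and $\E X_t^4\le3$, so H\"older's inequality gives $\E X_t\ge1/\sqrt3$. The conditionally centered $X_t$ are martingale differences with variance at most $1$. By Chebyshev's inequality, $\frac1H\sum_tX_t\ge1/2$ except with probability $170/H\le1/10$.

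With probability at least $7/10$, both of these events hold and all answers are valid. Then \eqref{eq:mw} and \eqref{eq:gain} yield
\[
\frac12\min_t\|v_t\|\le\frac1H\sum_{t=1}^H|\langle\zeta_t,v_t\rangle|\le\frac\eps{10}+\frac{3\eps}{20}=\frac\eps4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Make $u:=\lceil\log(2/\delta)\rceil$ independent runs. By Lemma~\ref{lem:run}, one of the $uH$ iterates is $\eps/2$-stationary, except with probability $(3/10)^u\le\delta/2$.

Now draw $\lceil8\log(2uH/\delta)\rceil$ fresh batches of size $m$. Score each iterate $w$ by the median, over the batches, of the norm of the batch mean of $h(w;\cdot)$. A single such norm differs from $\|\nabla\cL(w)\|$ by more than $\eps/4$ with probability at most $16\sigma^2/(m\eps^2)\le1/4$. By Hoeffding's inequality and a union bound, all scores are accurate to $\eps/4$, except with probability $\delta/2$. The iterate with the lowest score is then $\eps$-stationary.

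Each run uses at most $m\exp(C_0\log^{2/3}(HmK))$ examples. Since $\sigma\le G$, $\eps\le G$ and $K\ge2$, we have $\log(HmK)=O(\log(KG/\eps))$. Adding the $u$ runs and the selection step gives \eqref{eq:main}.
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:bits}]
In (a), let $Q$ draw $i$ uniformly and then $y\sim q(\cdot\mid x_i)$. Then $\KL(P\|Q)$ equals the stated cross-entropy. In (b), let $Q$ be uniform on $\cZ$, so that $\KL(P\|Q)\le\log|\cZ|\le B$. For the last claim, take $\delta=\min\{1/2,\eps^2/G^2\}$ and use $\|\nabla\cL\|\le G$ on the failure event.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sq}]
Let $m:=\lceil4/\alpha^2\rceil$. For a set $A\subseteq\Omega$ and a number $c$, let $B_c\subseteq\Omega^m$ consist of the batches in which the frequency of $A$ exceeds $c$. Ask the question $(B_c,1/2)$ about $P^m$. By Chebyshev's inequality, a $1/4$-valid answer $1$ implies $P(A)\ge c-\alpha/2$, and a $1/4$-valid answer $0$ implies $P(A)\le c+\alpha/2$. After $\lceil\log_2(1/\alpha)\rceil$ bisection steps on $[0,1]$, the midpoint of the remaining interval is within $\alpha$ of $P(A)$.

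These estimates lie in a fixed finite grid. The analyst therefore has finitely many pure strategies, and its randomness is a finite-valued coin. Applying Theorem~\ref{thm:answers} on $\Omega^m$, with uniform $Q$ and $K=mB$, proves (a).

For (b), consider the finite zero-sum game between deterministic mechanisms and deterministic analysts. Its payoff is the success probability, averaged over the prior. By (a), every mixed strategy of the analyst has a response with payoff at least $9/10$. The minimax theorem gives one randomized mechanism with this payoff against all analysts.
\end{proof}

\section{Proofs of the Theoretical Results in Sections~\ref{sec:zo} and~\ref{sec:lower}}\label{app:rest}

\begin{proof}[Proof of Theorem~\ref{thm:zo}]
We use the following fact from \citep{LZJ}. If $F$ is $G$-Lipschitz, then its average $F_\mu$ over balls of radius $\mu$ is differentiable and $G$-Lipschitz, and $\nabla F_\mu(w)\in\partial_\mu F(w)$.

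Since $0\le\ell_\mu\le\ell+G\mu$, the loss $\ell_\mu$ satisfies Assumptions~\ref{A1}--\ref{A3} with $h=\nabla\ell_\mu$ and $\sigma=G$. By Fubini's theorem, its population objective is the ball average of $\cL$. Theorem~\ref{thm:main} returns $\hat w$ at which the gradient of this average has norm at most $\eps$. That gradient belongs to $\partial_\mu\cL(\hat w)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
In both parts, $h=\nabla\ell$ and $Q$ is uniform on $\cZ$.

(a) Let $\cZ=\{-1,1\}$ and $\ell(w;z)=\sqrt{1+w^2}+zw$ for $w\in\R$. Let $P_\pm$ have mean $\pm2\eps$. The population derivatives are $w/\sqrt{1+w^2}\pm2\eps$, so no point is $\eps$-stationary for both. A successful learner thus requires total variation distance at least $1/2$ between $P_+^n$ and $P_-^n$. Since $\KL(P_+\|P_-)\le16\eps^2$, Pinsker's inequality gives $n\ge1/(32\eps^2)$.

(b) Let $\cZ=\{-1,0,1\}^d$. For $\theta\in\{-1,1\}^d$, let $P_\theta$ set each coordinate independently to $\theta_j$ with probability $2\eps$, and to $0$ otherwise. Let $A$ be the support of $z$, and let a subscript $A$ zero out the other coordinates. Define $\ell(w;z)=\psi(\|(w-z)_A\|)$, where $\psi(t)=t^2/2$ for $t\le1$ and $\psi(t)=t-1/2$ for $t>1$.

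With $u=w-\theta$, the gradient under $P_\theta$ is $u_A/\max\{1,\|u_A\|\}$. If $\|u\|\ge1$, then
\[
\langle\nabla\cL(w),u\rangle\ge\E\|u_A\|^2/\|u\|=2\eps\|u\| .
\]
Hence every $\eps$-stationary point satisfies $\|w-\theta\|<1$, and its signs determine $\theta$.

Draw $\theta$ uniformly. Coordinates that appear in none of the $n$ examples remain independent and uniform. The success probability is therefore at most $\big(1-\tfrac12(1-2\eps)^n\big)^d$. If $n\le(\log d)/(8\eps)$, then $(1-2\eps)^n\ge e^{-4\eps n}\ge d^{-1/2}$, and the success probability is at most $e^{-\sqrt d/2}<1/2$.
\end{proof}

\end{document}
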